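# CENTERING AT THE FUSED MEAN GIVES A SHORT PROOF THAT CURVATURE OBSTRUCTS LAYER FUSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recent paper proves that a depth-two block of weighted Fréchet means equals a single fixed-weight mean exactly when its domain is flat, and computes the cubic error in the curved case. This note gives a shorter proof of both statements, for arbitrary inputs and with the same uniform remainder. The proof uses normal coordinates centered at the output of the fused layer. That output is then exactly zero, so the three-input mean never has to be expanded. The error is the amount by which the three geodesics in the block bend away from their chords. The two inner geodesics give the two terms of the cubic formula, and the outer one contributes nothing at that order. The required bending estimate is derived from the geodesic equation. The same argument gives the cubic error of any finite aggregation tree as a sum over its edges.

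## 1 INTRODUCTION

Networks for manifold-valued data often use weighted Fréchet means where a Euclidean network would use weighted averages (Chakraborty et al., 2022). Nested Euclidean averages can be multiplied out into one average. Anonymous (2027), called the *source paper* below, determines when this is possible for the intrinsic block

$$F_{\alpha,\beta,\gamma}(A,B,C):=(A\#_\alpha B)\#_\gamma(B\#_\beta C),\tag{1}$$

where $A\#_tB$ is the point at fraction $t$ of the geodesic from $A$ to $B$.

The source proof starts from a quoted fourth-order expansion of the squared distance. It differentiates that expansion and applies the implicit-function theorem to expand a general Fréchet mean. It then expands the block and the fused layer separately and subtracts. Most terms cancel, which raises a question:

> *Can the gap between the two networks be found without expanding the fused layer?*

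It can. The theorems are those of the source paper, and the contributions of this note concern their proof:

- **A direct computation of the gap.** In the chart centered at the fused output, the equation defining that output is an exact linear relation among the inputs. Substituting it into one estimate for geodesics gives the cubic formula.
- **One calculation for the curved and flat cases.** On a flat domain the geodesics are straight in this chart, and the same lines prove exact fusion.
- **An edge-sum formula for trees.** For a general network, the local errors telescope to a closed expression.

**Related work.** The only earlier proof of the two theorems known to us is the source paper's. We keep its idea of identifying the weights with collinear inputs. Its expansion of the mean could be replaced by a citation of Pennec (2019, Theorem 5), which builds on Gavrilov (2007), but that moves the analysis into the citation. Nava-Yazdani (2016, Example 4.2) had already shown, in the language of Bézier curves, that the equal-weight block differs from the corresponding three-point mean on the sphere.

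The tools used here are classical. The expansion of a short geodesic in normal coordinates appears, to higher order, in Brewin (2009, Section 8.2), and our derivation of the Christoffel identity behind it is the usual one. The Jacobi-field argument for flat metrics is Cartan's (do Carmo, 1992, Chapter 8). Working at the mean is common in geometric statistics (Pennec, 2019). It is also used in subdivision theory (Wallner, 2019), as is the comparison of geodesic averages with affine ones (Wallner & Dyn, 2005). What this note adds is that, for layer fusion, this choice of center removes both the expansion of the mean and the cancellation that follows it.

## 2 FRÉCHET LAYERS AND THE CENTERED CHART

### 2.1 Local means

The setting is that of the source paper. Let $\mathcal M$ be a smooth Riemannian manifold of dimension $n\ge2$, not necessarily complete, and let $\Delta_{m-1}$ be the simplex of $m$ nonnegative weights with sum one.

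**Definition 2.1 (Local mean domain).** Let $U\subset\mathcal M$ be a relatively compact, strongly convex normal ball. Call $U$ a *local mean domain* if, for all $m$, all $w\in\Delta_{m-1}$ and all $x_1,\dots,x_m\in U$, the function $z\mapsto\sum_iw_i\,\mathrm d(z,x_i)^2$ has a unique minimizer $\mathcal B_w(x_1,\dots,x_m)$ in $U$, and this point is the only solution in $U$ of the Karcher equation

$$\sum_iw_i\operatorname{Log}_zx_i=0.\tag{2}$$

Small balls have this property (Karcher, 1977). As on any strongly convex open set, each $\operatorname{Log}_z$ with $z\in U$ is a smooth chart on $U$, the *normal chart centered at $z$*. Equation (2) says that, in the chart centered at their mean, the inputs have weighted average zero.

### 2.2 Weights and probes

Put $\lambda=(1-\gamma)(1-\alpha)$ and $\eta=\gamma\beta$. The path-product weights of (1) are

$$\omega^0=(\lambda,\ 1-\lambda-\eta,\ \eta).$$

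For $p\in U$ and $a,b,c\in T_p\mathcal M$, let $A_\varepsilon,B_\varepsilon,C_\varepsilon$ be the images of $\varepsilon a,\varepsilon b,\varepsilon c$ under $\operatorname{Exp}_p$, and write $x=a-b$ and $y=c-b$. The curvature convention is $R(X,Y)=\nabla_X\nabla_Y-\nabla_Y\nabla_X-\nabla_{[X,Y]}$.

## 3 THE INNER GEODESICS ACCOUNT FOR THE WHOLE CUBIC GAP

The next two results are Theorems 3.1 and 3.2 of the source paper.

**Theorem 3.1 (Forced weights and cubic gap).** *Let $U$ be a local mean domain, $p\in U$, and $(\alpha,\beta,\gamma)\in(0,1)^3$. No weight vector other than $\omega^0$ can satisfy $F_{\alpha,\beta,\gamma}=\mathcal B_w$ near $(p,p,p)$. Moreover,*

$$\begin{aligned}&\operatorname{Log}_pF_{\alpha,\beta,\gamma}(A_\varepsilon,B_\varepsilon,C_\varepsilon)-\operatorname{Log}_p\mathcal B_{\omega^0}(A_\varepsilon,B_\varepsilon,C_\varepsilon)\\&\qquad=\frac{\varepsilon^3}{3}\,\gamma(1-\gamma)(1-\alpha)\beta\;R_p(x,y)\big(\alpha x-(1-\beta)y\big)+\mathcal O(\varepsilon^4),\end{aligned}\tag{3}$$

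*uniformly for $a,b,c$ in a bounded set and for all $(\alpha,\beta,\gamma)\in[0,1]^3$.*

**Interpretation.** In a normal chart, the geodesic from $u$ to $u+h$ is displaced from its chord at time $t$ by approximately $\frac{t(1-t)}3R(u,h)h$. This vanishes when the chord passes through the origin. Place the origin at the fused output. The weighted displacement of the geodesic $AB$ then gives the term $\alpha x$ in (3), and that of $BC$ gives the term $-(1-\beta)y$. The outer chord passes within $\mathcal O(\varepsilon^3)$ of the origin, so its displacement falls into the remainder.

**Theorem 3.2 (Exact fusion is equivalent to flatness).** *Fix $(\alpha,\beta,\gamma)\in(0,1)^3$ and a local mean domain $U$. Some $w\in\Delta_2$ satisfies $F_{\alpha,\beta,\gamma}=\mathcal B_w$ on all of $U^3$ if and only if $R\equiv0$ on $U$. In that case $w=\omega^0$ is the only such vector.*

If $U$ is flat, every displacement is exactly zero, so the block returns the origin. If it is not, some probe makes the cubic term in (3) nonzero. Appendix A proves the two lemmas needed, and Appendix B proves both theorems. Table 1 compares the steps with those of the source paper.

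Table 1: Steps of the source proof and their replacements.

| Step in the source paper | Here |
|---|---|
| Quoted expansion of the squared distance, with a $C^1$ remainder (its Lemma A.2) | The geodesic equation, integrated twice |
| Expansion of the mean by an implicit-function argument (its Theorem A.4) | The mean is the origin, which is $\mathcal O(\varepsilon)$ from $p$ |
| Two cubic coefficients, whose common four-term part cancels (its Appendix B.2) | One substitution |
| Flat coordinates from a parallel coframe, and affinity of means (its Lemmas B.4 and B.5) | The same chart and the same calculation |

## 4 FROM THE BLOCK TO ARBITRARY TREES

Theorems 3.1 and 3.2 do not depend on this section. Let $\mathcal T$ be a finite rooted tree of fixed-weight Fréchet means, with any arities and possibly repeated input labels, and let $F_{\mathcal T}$ be its output. Write $N\to K$ when $K$ is a child of $N$. Let $\pi_K$ be the product of the weights from the root to $K$, and let $\omega_i$ be the sum of $\pi_K$ over the leaves labeled $i$. Given $v_i\in T_p\mathcal M$, let $\mu_N$ be the value at $N$ when the tree is evaluated on the $v_i$ with ordinary averages. The value at the root is $\mu=\sum_i\omega_iv_i$.

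**Proposition 4.1 (Edge-sum formula).** *On the inputs $\operatorname{Exp}_p(\varepsilon v_i)$, uniformly for bounded $v_i$,*

$$\operatorname{Log}_pF_{\mathcal T}-\operatorname{Log}_p\mathcal B_\omega=\frac{\varepsilon^3}{3}\sum_{N\to K}\pi_K\,R_p(\mu_N-\mu,\ \mu_K-\mu_N)(\mu_K-\mu_N)+\mathcal O(\varepsilon^4).\tag{4}$$

*If $R\equiv0$ on $U$, then $F_{\mathcal T}=\mathcal B_\omega$ for all inputs in $U$.*

The proof is in Appendix C. The cubic coefficient in (4) is the architecture defect that the source paper computes recursively. It involves only differences, so it is unchanged by a common shift of the $v_i$. This recovers the defect invariance in that paper's Theorem C.6. Together with Theorem 3.2, the proposition also gives its Theorem 4.2: fusion of every finite network, fusion of the equal-weight block, and flatness of $U$ are equivalent.

## 5 DISCUSSION, LIMITATIONS, AND CONCLUSION

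**Reading off distances.** If $G$ is the fused output and $F$ the nested one, then $\mathrm d(F,G)=\|\operatorname{Log}_GF\|$ exactly. The proof computes $\operatorname{Log}_GF$, so it also shows that $\mathrm d(F,G)$ is the norm of the cubic term in (3), up to $\mathcal O(\varepsilon^4)$. No comparison of coordinate and geodesic distances is required.

**Limitations.** The hypotheses remain those of the source paper: a smooth metric, fixed weights, and a domain on which means are unique. The remainder constants are not explicit. This note does not revisit that paper's fifth-order example, its results on input-dependent weights, or its experiments.

**Conclusion.** The three-input mean is the only implicitly defined object in the fusion problem. Once it is chosen as the origin, the cubic gap and the flatness criterion both follow from the geodesic equation.

## AI USE STATEMENT

This note was written by an AI system. Its proofs are given in full and have not been machine-verified.

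## REFERENCES

Anonymous. Curvature prevents lossless layer fusion in Fréchet-mean networks. Under double-blind review at ICLR, 2027.

Leo Brewin. Riemann normal coordinate expansions using Cadabra. *Classical and Quantum Gravity*, 26:175017, 2009. arXiv:0903.2087. Section numbers refer to the version of March 2009.

Rudrasis Chakraborty, Jose Bouza, Jonathan H. Manton, and Baba C. Vemuri. ManifoldNet: A deep neural network for manifold-valued data with applications. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 44(2):799–810, 2022.

Manfredo P. do Carmo. *Riemannian Geometry*. Birkhäuser, 1992.

Alexey V. Gavrilov. The double exponential map and covariant derivation. *Siberian Mathematical Journal*, 48(1):56–61, 2007.

Hermann Karcher. Riemannian center of mass and mollifier smoothing. *Communications on Pure and Applied Mathematics*, 30(5):509–541, 1977.

Esfandiar Nava-Yazdani. Geometric mean, splines and de Boor algorithm in geodesic spaces. arXiv:1603.01484, 2016.

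Xavier Pennec. Curvature effects on the empirical mean in Riemannian and affine manifolds: A non-asymptotic high concentration expansion in the small-sample regime. arXiv:1906.07418, 2019.

Johannes Wallner. Geometric subdivision and multiscale transforms. arXiv:1907.07550, 2019.

Johannes Wallner and Nira Dyn. Convergence and $C^1$ analysis of subdivision schemes on manifolds by proximity. *Computer Aided Geometric Design*, 22(7):593–622, 2005.

## A GEODESICS IN A NORMAL CHART

Fix a smooth orthonormal frame near $p$ and use it to identify each $T_z\mathcal M$ with $\mathbb R^n$. The map $(z,u)\mapsto\operatorname{Exp}_zu$ is smooth, so the Taylor estimates below are uniform for $z$ in a small compact neighborhood of $p$.

**Lemma A.1 (Bending of a geodesic).** *In the normal chart centered at $z$, let $\sigma:[0,1]\to\mathbb R^n$ be the minimizing geodesic from $u$ to $u+h$.*

*(a) If $z$ is near $p$ and both endpoints have norm at most $r$, then, as $r\to0$,*

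$$\sigma(t)=u+th+\frac{t(1-t)}3R_z(u,h)h+\mathcal O(r^4).\tag{5}$$

*The $t$-derivative of the remainder is also $\mathcal O(r^4)$, and both bounds are uniform in $z$ and $t$.*

*(b) If $R\equiv0$ on $U$, then $\sigma(t)=u+th$ for every center and every pair of endpoints in $U$.*

*Proof.* (a) Let $\Gamma_q$ be the symmetric bilinear Christoffel map at the coordinate point $q$, so that $\sigma''=-\Gamma_\sigma(\sigma',\sigma')$. Put $S(q;v,w)=\frac{d}{ds}\big|_{s=0}\Gamma_{sq}(v,w)$. Lines through the origin are geodesics, so $\Gamma_{sv}(v,v)=0$. Hence $\Gamma_0=0$ and $S(v;v,v)=0$. Differentiating the last identity in the direction $q$ gives $S(q;v,v)+2S(v;q,v)=0$. Since $\Gamma_0=0$, the definition of curvature reads

$$R_z(q,v)w=S(q;v,w)-S(v;q,w),\qquad\text{so}\qquad R_z(q,v)v=\tfrac32S(q;v,v).\tag{6}$$

The geodesic has length at most $2r$, so $\sigma$ and $\sigma'$ are $\mathcal O(r)$. Expanding $\Gamma$ to first order therefore gives

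$$\sigma''=-\tfrac23R_z(\sigma,\sigma')\sigma'+\mathcal O(r^4).\tag{7}$$

Any curve $e$ with $e(0)=e(1)=0$ satisfies $\|e\|_\infty\le\|e'\|_\infty\le\|e''\|_\infty$, because $e'$ has mean zero. Apply this to $e=\sigma-u-th$. It shows that $\sigma=u+th+\mathcal O(r^3)$ and $\sigma'=h+\mathcal O(r^3)$. Since $R_z(h,h)=0$, equation (7) becomes $\sigma''=-\frac23R_z(u,h)h+\mathcal O(r^4)$. Thus the remainder in (5) vanishes at both ends and has second derivative $\mathcal O(r^4)$. The same inequality proves (a).

(b) For $q\in\operatorname{Log}_zU$, the geodesic $s\mapsto\operatorname{Exp}_z(sq)$, $0\le s\le1$, stays in $U$. Along it, the Jacobi field $J(s)=D\operatorname{Exp}_z|_{sq}(sv)$ satisfies $J(0)=0$, $\nabla_sJ(0)=v$ and $\nabla_s^2J=0$. It is therefore $s$ times a parallel field, and $\|J(1)\|=\|v\|$. So the metric is constant in the chart, and $\sigma''=0$. □

**Lemma A.2 (Moving the center).**

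*(a) If all inputs lie within distance $r$ of $p$, any weighted mean of them lies within $2r$ of $p$.*

*(b) For $z,P,Q$ near $p$,*

$$\operatorname{Log}_zP-\operatorname{Log}_zQ=\big(I+\mathcal O(\mathrm d(z,p))\big)\big(\operatorname{Log}_pP-\operatorname{Log}_pQ\big).$$

*Proof.* (a) The objective is at most $r^2$ at $p$, hence also at its minimizer. So the minimizer is within $r$ of some input.

(b) The map $\operatorname{Log}_z\circ\operatorname{Exp}_p$ is smooth jointly in $z$ and its argument, and it is the identity when $z=p$. On a fixed small ball its derivative is therefore $I+\mathcal O(\mathrm d(z,p))$. Integrate along the segment from $\operatorname{Log}_pQ$ to $\operatorname{Log}_pP$. □

## B PROOFS FOR THE THREE-INPUT BLOCK

Write $F$ for the output of (1).

### B.1 The weights in Theorem 3.1

Suppose $F=\mathcal B_w$ near $(p,p,p)$. Take the inputs $\sigma(s_1),\sigma(s_2),\sigma(s_3)$ on a short unit-speed geodesic with $\sigma(0)=p$. Interpolation along $\sigma$ averages the parameters, so $F=\sigma(\bar s)$ with $\bar s=\sum_i\omega_i^0s_i$. The Karcher equation at this point is $\sum_iw_i(s_i-\bar s)\,\sigma'(\bar s)=0$. Hence $\sum_iw_is_i=\sum_i\omega_i^0s_i$ for all small $s_1,s_2,s_3$, and $w=\omega^0$. □

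### B.2 The cubic gap in Theorem 3.1

Let $G=\mathcal B_{\omega^0}(A_\varepsilon,B_\varepsilon,C_\varepsilon)$, and work in the normal chart centered at $G$. Denote the coordinates of the inputs by $A,B,C$, and put $X=A-B$ and $Y=C-B$. By Lemma A.2(a), $\mathrm d(G,p)$ and all these vectors are $\mathcal O(\varepsilon)$. The Karcher equation (2) is the exact relation

$$B+\lambda X+\eta Y=0.\tag{8}$$

By skew-symmetry, $R_G(B,X)=\eta R_G(X,Y)$ and $R_G(B,Y)=-\lambda R_G(X,Y)$. Apply (5) to the two inner nodes $P=B\#_{1-\alpha}A$ and $Q=B\#_\beta C$:

$$\begin{aligned}P&=B+(1-\alpha)X+\tfrac13\alpha(1-\alpha)\eta\,R_G(X,Y)X+\mathcal O(\varepsilon^4),\\Q&=B+\beta Y-\tfrac13\beta(1-\beta)\lambda\,R_G(X,Y)Y+\mathcal O(\varepsilon^4).\end{aligned}$$

In the average $W=(1-\gamma)P+\gamma Q$, the linear terms add up to the left side of (8). Since $(1-\gamma)(1-\alpha)=\lambda$ and $\gamma\beta=\eta$, what remains is

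$$W=\frac{\lambda\eta}3R_G(X,Y)\big(\alpha X-(1-\beta)Y\big)+\mathcal O(\varepsilon^4).\tag{9}$$

For the outer node, apply (5) with $u=P$, $h=Q-P$ and $t=\gamma$. Here $P+\gamma h=W=\mathcal O(\varepsilon^3)$, so $R_G(P,h)h=R_G(W,h)h=\mathcal O(\varepsilon^5)$. Therefore

$$\operatorname{Log}_GF=W+\mathcal O(\varepsilon^4).\tag{10}$$

It remains to return to $p$. Smoothness gives $R_G=R_p+\mathcal O(\varepsilon)$, and Lemma A.2(b) gives

$$X=\varepsilon x+\mathcal O(\varepsilon^2),\qquad Y=\varepsilon y+\mathcal O(\varepsilon^2),\qquad\operatorname{Log}_pF-\operatorname{Log}_pG=(I+\mathcal O(\varepsilon))\operatorname{Log}_GF.$$

Each of these substitutions changes the cubic expression in (9) and (10) by $\mathcal O(\varepsilon^4)$. As $\lambda\eta=\gamma(1-\gamma)(1-\alpha)\beta$, this proves (3). Every constant depends only on the geometry near $p$ and on a bound for $a,b,c$, which gives the stated uniformity. □

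### B.3 Proof of Theorem 3.2

Suppose $R\equiv0$ on $U$. Take any three inputs in $U$, center the chart at their $\omega^0$-mean $G$, and keep the notation of B.2. By Lemma A.1(b), all three interpolations are affine. Hence $\operatorname{Log}_GF=B+\lambda X+\eta Y$, which is zero by (8). So $F=G$.

Conversely, suppose $F=\mathcal B_w$ on $U^3$. By B.1, $w=\omega^0$. Since $\lambda\eta>0$, formula (3) gives

$$R_p(x,y)\big(\alpha x-(1-\beta)y\big)=0\qquad\text{for all }p\in U\text{ and }x,y\in T_p\mathcal M.$$

Add the same identity with $-y$ in place of $y$. Since $\beta<1$, the result is $R_p(x,y)y=0$. By the second identity in (6), taken at $z=p$, we have $S(x;y,y)=0$. Thus $S=0$, because $S$ is symmetric in its last two arguments. The first identity in (6) now gives $R_p=0$. □

## C PROOF FOR ARBITRARY TREES

*Proof of Proposition 4.1.* Center the chart at the fused output $G$. Let $u_N$ be the coordinate of the output of node $N$, and let $\theta_K$ be the weight on the edge into $K$. Repeated use of Lemma A.2(a) shows that every $u_N$ is $\mathcal O(\varepsilon)$.

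The Karcher equation at an internal node $N$ says that the initial velocities of the geodesics from $u_N$ to its children have weighted sum zero. This is a linear relation in one tangent space, so it holds in any chart. Differentiating (5) at $t=0$ gives

$$u_N-\sum_{K:\,N\to K}\theta_Ku_K=\frac13\sum_{K:\,N\to K}\theta_K\,R_G(u_N,u_K-u_N)(u_K-u_N)+\mathcal O(\varepsilon^4).\tag{11}$$

Multiply by $\pi_N$ and sum over the internal nodes. Since $\pi_N\theta_K=\pi_K$, the left side telescopes to $u_{\mathrm{root}}-\sum_{K\text{ leaf}}\pi_Ku_K$. The sum over the leaves vanishes by the Karcher equation for $G$. Hence

$$\operatorname{Log}_GF_{\mathcal T}=\frac13\sum_{N\to K}\pi_K\,R_G(u_N,u_K-u_N)(u_K-u_N)+\mathcal O(\varepsilon^4).\tag{12}$$

By Lemma A.2(b), the coordinates of inputs $i$ and $j$ differ by $\varepsilon(v_i-v_j)+\mathcal O(\varepsilon^2)$. The $\omega$-average of the input coordinates is zero, so input $i$ has coordinate $\varepsilon(v_i-\mu)+\mathcal O(\varepsilon^2)$. Induction up the tree using (11) gives $u_N=\varepsilon(\mu_N-\mu)+\mathcal O(\varepsilon^2)$. Substituting this into (12) and returning to $p$ as in B.2 proves (4).

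If $R\equiv0$ on $U$, Lemma A.1(b) makes the left side of (11) exactly zero for arbitrary inputs in $U$. The same telescoping sum gives $u_{\mathrm{root}}=0$, that is, $F_{\mathcal T}=G$. □
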